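\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tL}{\hat\tau^{(L)}}
\newcommand{\tJ}{\hat\tau^{(J)}}
\newcommand{\tE}{\hat\tau^{(E)}}
\newcommand{\tO}{\hat\tau^{(O)}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Combining cluster sampling and link-tracing sampling without a model for the site sizes: when the sizes can be used safely}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the design of F\'elix-Medina and Thompson (2004), $n$ of the $N$ sites in a frame are selected at random, and their members name other members of a hidden population. The maximum likelihood estimators of the number $\tau$ of people covered by the frame gain precision by assuming that the site sizes are multinomial with equal probabilities. We ask whether any of this gain can be kept without the assumption. We work with a smooth parametric model for independent link patterns. An estimator is called safe if its asymptotic mean squared error never exceeds that of the estimator based on the links alone. Here the site sizes are arbitrary, except that their shares of $\tau$ stay away from zero when $N$ is fixed and tend to zero when $N$ grows.

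For fixed $n$ and $N$, a safe estimator that always gains under the multinomial model exists if and only if $n>2N/3$. When $N\to\infty$ and the sampling fraction tends to a limit in $(0,2/5)$, a safe gain is possible if and only if $\tau=O(N^2)$. When $N/(\sqrt\tau\ln\tau)\to\infty$, an explicit safe estimator keeps half of the gain at every limiting fraction in $(0,1)$. The first result rests on a theorem for arbitrary sampling designs without a census. An independent unbiased normal estimate of a finite population total, with known variance, can be uniformly improved by the sample if and only if three possible samples have pairwise disjoint complements.
\end{abstract}

\section{Introduction}

Populations such as drug users or homeless people have no list from which to sample, but one can often list places where their members meet. F\'elix-Medina and Thompson (2004) proposed to select some of these sites at random, to count their members, and to ask them to name other members. They derived maximum likelihood estimators of the population size. F\'elix-Medina and Monjardin (2006) gave a Bayesian-assisted version, and F\'elix-Medina et al.\ (2015) allowed the link-probabilities to vary between people.

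F\'elix-Medina (2015), building on Sanathanan (1972), obtained the asymptotic distributions of the unconditional and conditional maximum likelihood estimators (UMLE and CMLE) under a general link model. For the portion of the population covered by the frame the two distributions differ, because this portion supplies a second source of information: the sizes of the sampled sites. Both estimators use these sizes through a multinomial model with equal probabilities. As that paper notes in its conclusions, the model requires the sites to be of similar size. It also leaves open the case in which the number of sites grows.

The multinomial model can be avoided by counting the people in the sampled sites and estimating the rest from the links. This link-only estimator is valid for unequal sites, but it can be much less precise than the UMLE when the model holds. Since the sites are a random sample, the data also show how unequal they are. One may therefore hope for an estimator that is never worse than the link-only estimator and is better when the multinomial model holds. In this work we study when such an estimator exists.

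The closest earlier results point in different directions. A normal sample of unknown variance can be used to improve uniformly on an independent estimate of its mean, once it has a few observations (Graybill and Deal, 1959; Brown and Cohen, 1974). A second estimate with arbitrary unknown bias cannot be so used (see Bickel, 1984, and Armstrong et al., 2025, for the resulting trade-off). A random sample from an arbitrary finite population lies between these cases. It gives an unbiased estimate, but of an unknown distributional form. In the classical theory of such samples, where there is no external estimate, admissibility depends on the support of the design (Scott, 1975), and the sample mean is admissible even for many variables at once (Joshi, 1977).

We find a Stein effect, although only one number is being estimated. An external unbiased normal estimate of a total is inadmissible exactly when three possible samples omit disjoint sets of units (Theorem~\ref{t:normal}). Inadmissibility follows from James and Stein (1961). The main work is the converse, which has to hold although the parameter has arbitrarily many coordinates. For the link-tracing design, under the conditions of Subsections 3.1 and 4.1, the answers are as follows (Theorems~\ref{t:fixed} and~\ref{t:many}).
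\begin{center}
\begin{tabular}{ll}
\hline
Sites & Safe gain under the multinomial model\\
\hline
$n$ and $N$ fixed & if and only if $n>2N/3$\\
$N\to\infty$, $\tau/N^2\to\infty$ & no if $\lim n/N<2/5$; yes if $\lim n/N>2/3$\\
$N\to\infty$, $\tau=O(N^2)$ & yes for every $\lim n/N\in(0,1)$\\
\hline
\end{tabular}
\end{center}
We do not settle the second row for limits in $[2/5,2/3]$.

Section 2 describes the design, and Section 3 gives the models and the estimators. Section 4 contains the asymptotic framework, the theorems and their proofs. Section 5 treats confidence intervals, and Section 6 discusses the scope of the results.

\section{Link-tracing sampling design}

The frame has $N$ disjoint sites, with $m_1,\ldots,m_N$ members. We wish to estimate $\tau=\sum m_i$, which is denoted $\tau_1$ by F\'elix-Medina (2015). The portion outside the frame has a separate likelihood that does not involve the site sizes, and we do not consider it.

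A simple random sample $S$ of $n<N$ sites is drawn without replacement, and the order of selection is recorded. Its complement $D$ is called the omitted set. Put
\[
k=N-n,\quad f=n/N,\quad \kappa=(1-f)/f,\quad m(A)=\sum_{i\in A}m_i,
\]
and let $M=m(S)$ and $T=m(D)$. A person is linked to a sampled site, other than his or her own, if someone in that site names the person. We observe $S$, the sizes of the sampled sites, and the frequencies of the link patterns in each of them. We also observe the frequencies of the link patterns of the $R$ people in omitted sites who have at least one link.

\section{Models and estimators}

\subsection{Probability models}

The $m_i$ are unknown constants. By the \emph{multinomial model} we mean the additional assumption that they are drawn from the multinomial distribution of size $\tau$ and probabilities $1/N$.

Given the sample, the link patterns of different people are independent. A person in an omitted site has pattern $x\in\{0,1\}^n$ with probability $\pi_x(\theta)$. A person in the $i$-th selected site has pattern $x\in\{0,1\}^{n-1}$ with probability $\pi^{(i)}_x(\theta)$. These functions may depend on $n$. The parameter $\theta$ has fixed dimension, and neither it nor the functions depend on the sample or on the sizes.

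Write $p=1-\pi_0$, let $\dot p$ be its gradient, and put $\pi^{(0)}_x=\pi_x/p$ for $x\ne0$. Let $I_i$ be the information matrix of $\pi^{(i)}$, $i=0,\ldots,n$. We assume the following in a fixed neighborhood of a point $\theta^*$, with bounds that do not depend on $n$ or $i$.
\begin{description}
\item[(1)] $p$ is bounded away from $0$ and $1$, and has bounded first and second derivatives.
\item[(2)] The $\pi_x^{(i)}$ are positive. The first three derivatives of $\ln\pi^{(i)}_x$ exist and are dominated by functions of $x$ with bounded third moments.
\item[(3)] The smallest eigenvalue of $I_0$ is bounded away from zero.
\item[(4)] The estimator $\hat\theta$ defined below is consistent, given the sample, whenever $\tau\to\infty$, $\theta\to\theta^*$ and $T/\tau$ stays away from zero.
\end{description}
For fixed $n$ these conditions hold if the cell probabilities are positive and three times continuously differentiable, $I_0(\theta^*)$ is nonsingular, and $\pi^{(0)}(\theta)\to\pi^{(0)}(\theta^*)$ implies $\theta\to\theta^*$. For growing $n$ they hold, for instance, for independent links of probability $\theta/n$ with $\theta^*>0$. In that case the dominating function is a multiple of one plus the number of links, and (4) follows from concavity of the log-likelihood in the logit of $\theta/n$.

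\subsection{Likelihood function and the link-only estimator}

Given the sample, the likelihood is the product of two factors. One is the $\mathrm{Bin}(T,p)$ probability of $R$. The other is the conditional likelihood of the observed patterns given $R$, which depends only on $\theta$. Let $\hat\theta$ maximize the second factor. Following Sanathanan (1972), define
\[
\hat T=R/p(\hat\theta),\qquad \tL=M+\hat T .
\]
We call $\tL$ the link-only estimator. If $m_{(i)}$ is the size of the $i$-th selected site, its asymptotic variance will be
\begin{equation}\label{e:sigma}
\sigma^2=\frac{T(1-p)}p+\frac{T^2}{p^2}\,\dot p'J^{-1}\dot p,
\qquad J=TpI_0+\sum_{i=1}^n m_{(i)}I_i .
\end{equation}
Let $\sigma_0^2=T(1-p)/p$, and let $\sigma_1^2$ be the value of $\sigma^2$ when $J$ is replaced by $TpI_0$. Then $\sigma_0\le\sigma\le\sigma_1$, and the two bounds depend on the sizes only through $T$. A hat denotes substitution of $\hat T$ and $\hat\theta$. Let $v$ be the value of $\sigma^2/\tau$ at $m_i=\tau/N$ and $\theta=\theta^*$, and put $\hat v=\hat\sigma^2/\tL$.

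For fixed $n$ and $N$, the information matrix in Theorem 1 of F\'elix-Medina (2015) is that of the links, with $1/\kappa$ added to the entry for $\tau$. Thus, under the multinomial model, the UMLE reduces the standardized variance from $v$ to $v\kappa/(v+\kappa)$. The gain is
\begin{equation}\label{e:gain}
v^2/(v+\kappa).
\end{equation}
This is the gain of the best linear combination of $\tL$ with the expansion estimator $M/f$, whose variance under that model is $\kappa\tau$. The CMLE is also such a combination: up to rounding, it equals $w\tL+(1-w)M/f$ with $w=\hat p/\{f+(1-f)\hat p\}$. For fixed $N$ it is therefore inconsistent when the limiting shares $m_i/\tau$ are positive and unequal.

\subsection{Estimators that use the site sizes}

Our first estimator requires $n>2k$, that is, $n>2N/3$. Take disjoint sets $A,A'\subset S$ of $k$ sites each, and let $\bar m$ be the mean size of the other sampled sites. With $\xi$ a standard normal vector in $\mathbb R^3$, put
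\[
x=\big(\hat T,m(A),m(A')\big)-k\bar m\,(1,1,1)
+\big((\hat\sigma_1^2-\hat\sigma^2)^{1/2}\xi_1,\ \hat\sigma_1\xi_2,\ \hat\sigma_1\xi_3\big).
\]
Averaging over all ordered pairs $(A,A')$, define
\[
\tJ=\tL-\frac{\hat\sigma_0^4}{\hat\sigma^2}\,\operatorname*{ave}_{A,A'}E_\xi\frac{x_1}{|x|^2}.
\]

The other two estimators are meant for frames with many sites. Given a truncation function $K$, let $\hat K=K(\tL)$ and $\hat z_i=\min(m_i,\hat K)$, and let $\bar z_S$ be the sample mean of the $\hat z_i$. Put
\begin{gather*}
W=M+\kappa\sum_{i\in S}\hat z_i,\qquad
\hat V=\frac1{f\tL}\sum_{i\in S}(\hat z_i-\bar z_S)^2,\\
\hat\omega=\min\Big\{1,\Big(2-\frac{4\tL}{N\hat K}\Big)_+\Big\}.
\end{gather*}
Thus $W$ is an expansion estimator in which the excess of a large site is counted only once. The factor $\hat\omega$ switches the correction off if the mean site size approaches $\hat K$. With $K(t)=\sqrt t/\ln(2+t)$, define the one-sided estimator
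\[
\tO=\tL+\hat\omega\,\frac{\hat v}{\hat v+\kappa\hat V}\,(W-\tL)_+ .
\]
With constants $C,\eta>0$ and $K(t)=5\sqrt{Ct}$, define
\[
\tE=\tL+\hat\omega\,\eta\hat v\sqrt{\tL}\,
\exp\Big\{\eta\,\frac{W-\tL}{\sqrt{\tL}}-f\hat V-\tfrac32\eta^2\hat v\Big\}.
\]
An estimator may be given any value when its formula is undefined.

\section{Asymptotic properties of the estimators}

We first define safety and expand the likelihood. We then solve the problem in a normal experiment and show how conclusions pass from that experiment to the design. Finally we treat fixed and growing numbers of sites.

\subsection{Basic assumptions}

We consider sequences of populations with $\tau\to\infty$ and $\theta\to\theta^*$, and suppress the index. A sequence is \emph{regular} in framework A or B if it also satisfies the corresponding condition.
\begin{description}
\item[A.] $n$ and $N$ are fixed, and $\min_i m_i/\tau$ stays away from zero.
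\item[B.] $N\to\infty$, $f\to f_0$ for a given $f_0\in(0,1)$, and $\max_i m_i/\tau\to0$.
\end{description}
A \emph{multinomial sequence} is defined in the same way, with the sizes drawn from the multinomial model. The conditions on the shares then hold in probability. In either framework $v$ stays away from $0$ and $\infty$.

An estimator $\hat\tau$ is any function of the data, possibly randomized. Its \emph{excess risk} along a sequence is
\[
\lim_{B\to\infty}\limsup\
E\Big[\min\Big\{B,\frac{(\hat\tau-\tau)^2}{\tau}\Big\}-\frac{\sigma^2}{\tau}\Big].
\]
The expectation is over the sample and the links, and also over the sizes in a multinomial sequence. The truncation at $B$ is the usual device for disregarding events of vanishing probability. By Lemma~\ref{l:lan} below, $\tL$ has excess risk zero.

We call $\hat\tau$ \emph{safe} if its excess risk is at most zero along every regular sequence of the framework. It \emph{gains} along a sequence if its excess risk is negative. It is \emph{equivalent} to $\tL$ along a sequence if $\hat\tau-\tL=o_p(\sqrt\tau)$, in which case it does not gain.

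\subsection{Expansions of the link-only estimator and of the likelihood}

\begin{lemma}\label{l:lan}
Assume (1)--(4). Condition on the ordered sample, and let $\tau\to\infty$ and $\theta\to\theta^*$ with $T/\tau$ bounded away from zero.
\begin{description}
\item[(i)] $(\tL-\tau)/\sigma$ is asymptotically standard normal, and $\hat\sigma/\sigma$, $\hat\sigma_0/\sigma_0$ and $\hat\sigma_1/\sigma_1$ tend to $1$ in probability.
\item[(ii)] Let $\gamma=-\tau TJ^{-1}\dot p/(p\sigma^2)$. Keep the sampled sizes fixed, and change $(T,\theta)$ to $(T+a,\theta+h)$, where $a=O(\sqrt\tau)$ and $h=a\gamma/\tau+o(\tau^{-1/2})$. Then the log-likelihood ratio is
\[
a(\tL-\tau)/\sigma^2-a^2/(2\sigma^2)+o_p(1).
\]
\end{description}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the score of the conditional likelihood. The pair $(R-Tp,\Lambda)$ is a sum of independent centered contributions, one for each person, with bounded third moments. Its components have variances $Tp(1-p)$ and $J$, both of exact order $\tau$. They are uncorrelated, since $E(\Lambda\mid R)=0$. By Lyapunov's theorem the pair is asymptotically normal.

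By (2), the Hessian of the conditional log-likelihood is $-J+o_p(\tau)$, and its third derivatives are $O_p(\tau)$ uniformly near $\theta^*$. With (4), Taylor's formula gives $\hat\theta-\theta=J^{-1}\Lambda+o_p(\tau^{-1/2})$. Hence
\begin{equation}\label{e:lin}
\tL-\tau=(R-Tp)/p-(T/p)\,\dot p'J^{-1}\Lambda+o_p(\sqrt\tau).
\end{equation}
The linear part has variance $\sigma^2$. By (1) and (2), $p$, $\dot p$ and the $I_i$ are Lipschitz in $\theta$, uniformly in $n$ and $i$. This proves (i).

In (ii), the mean of $R$ changes by $\mu=ap+T\dot p'h+O(1)$, and its variance changes by a factor $1+o(1)$. The local limit theorem for the binomial factor and Taylor's formula for the conditional factor give the log-likelihood ratio
\[
\frac{\mu(R-Tp)-\mu^2/2}{Tp(1-p)}+h'\Lambda-\tfrac12h'Jh+o_p(1).
\]
By (\ref{e:sigma}), $\mu=aT(1-p)/\sigma^2+o(\sqrt\tau)$. So, up to $o_p(1)$, the random part is $a/\sigma^2$ times the linear part of (\ref{e:lin}), and the constant is minus half its variance.
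\end{proof}

Let $\gamma^*$ be the value of $\gamma$ at $m_i=\tau/N$ and $\theta=\theta^*$. We have
\begin{equation}\label{e:const}
T/\tau=1-f+o_p(1),\quad \sigma^2/\tau=v+o_p(1),\quad \gamma=\gamma^*+o_p(1)
\end{equation}
in framework A if all shares tend to $1/N$. In framework B this holds along every regular sequence. Indeed, for bounded numbers $a_i$, the permutation statistic $\sum_{i\le n}a_im_{(i)}/\tau$ has mean $\sum a_i/N$ and variance $O(\max m_i/\tau)$.

A quantile transformation, applied conditionally on the sample, also allows us to write
\begin{equation}\label{e:Z}
\tL-\tau=\sigma Z+o_p(\sqrt\tau)
\end{equation}
along any regular sequence, with $Z$ standard normal and independent of the sample.

\subsection{Admissibility of a normal estimate of a total}

In the \emph{normal experiment} there are $\ell$ units with unknown values $y_1,\ldots,y_\ell$ and total $y_+$. A sample $S$ is drawn from a known design, under which the omitted set is $D$ with probability $P_D$. We observe $S$, $y_S=(y_i)_{i\in S}$ and $X=y_++Z$, where $Z$ is standard normal and independent of $S$. Only sets $D$ with $P_D>0$ are considered.

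\begin{theorem}\label{t:normal}
Let $y$ range over $\mathbb R^\ell$, and suppose that every omitted set is nonempty. Under squared error loss, $X$ is inadmissible for $y_+$ if and only if there are three pairwise disjoint omitted sets. If there are not, every estimator whose risk is at most $1$ for all $y$ equals $X$ almost surely, for every $y$.
\end{theorem}

For example, $X$ is admissible under stratified simple random sampling as soon as one stratum has sampling fraction below $2/3$.

We need a slightly stronger statement, in which only rational $y$ are used. Write an estimator as $X+G$, where $G=g_D(y_S,X)$ may also depend on independent random noise, and call $g$ a \emph{rule}. Conditionally on $D$, put
\[
Q_D(y)=E_yG^2,\qquad b_D(y)=E_yG,\qquad \beta_D(y)=E_y(ZG).
\]
A rule is \emph{safe} if its risk is at most $1$ on $\Q^\ell$, that is, if these moments are finite and
\begin{equation}\label{e:safe}
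\sum_DP_D\{Q_D(y)+2\beta_D(y)\}\le0,\qquad y\in\Q^\ell .
\end{equation}
Let $\Gamma_r=\{j/r:j\in\mathbb Z,\ |j|\le r^2\}$, and let $\one$ be the vector of ones.

\begin{lemma}\label{l:mask}
Suppose that the omitted sets are nonempty, and consider two cases.
\begin{description}
\item[(i)] No three omitted sets are pairwise disjoint. Put $u_r=0$.
\item[(ii)] Every omitted set has $k$ elements and $\ell=3k$. Let $u_r$ be uniform on $\Gamma_r$.
\end{description}
In both cases $E\,Q_D(y+u_r\one)\to0$ as $r\to\infty$, for every $D$, uniformly over safe rules and $y\in\Q^\ell$. In particular, $Q_D\equiv0$ in case (i).
\end{lemma}

The idea is to add to the values in an omitted set large random numbers that sum to zero, as in additive secret sharing. A sample that misses even one unit of the set then learns almost nothing about its total. This leaves at most two effective coordinates, where the argument of Stein (1956) and Brown (1971) applies. An induction then removes the added numbers.

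\begin{proof}
\emph{Step 1: elementary properties.} We have $|b_D|,|\beta_D|\le Q_D^{1/2}$. So (\ref{e:safe}) gives $\sum P_DQ_D\le4$, and all three functions are bounded by a constant depending only on the design. Every error term below is uniform over safe rules and $y$.

Let $e_i$ be the $i$-th unit vector. If $i\in D$, the likelihood ratio of $y+te_i$ to $y$, given $D$, is $e^{tZ-t^2/2}$. For rational $|t|\le1$ it follows that
\begin{gather}
b_D(y+te_i)-b_D(y)=t\beta_D(y)+O(t^2),\label{e:der}\\
Q_D(y+te_i)+Q_D(y-te_i)\ge 2e^{-t^2/2}Q_D(y)\ge Q_D(y).\label{e:cosh}
\end{gather}
For (\ref{e:der}) use $E(e^{tZ-t^2/2}-1-tZ)^2\le t^4$, and for (\ref{e:cosh}) use $\cosh(tZ)\ge1$. Also, $Q_D$ is unchanged by adding to $y$ a vector that is supported on $D$ and sums to zero.

\emph{Step 2: the inductive claim.} Put $h=1/r$ in case (i) and $h=k/r$ in case (ii). In each omitted set $D$ fix one unit, and let $e_D$ be its unit vector. Let $H_D$ be a random vector supported on $D$. Its coordinates other than the fixed one are independent and uniform on $\Gamma_r$, and the fixed one makes the sum zero. Let $t_D$ be uniform on $h\mathbb Z\cap[-1,1]$. All these variables and $u_r$ are independent.

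For a family $\cF=\{D_1,\ldots,D_j\}$ of pairwise disjoint omitted sets, put
\[
H_\cF=u_r\one+\sum_{D\in\cF}H_D,\qquad Y_\cF=H_\cF+\sum_{D\in\cF}t_De_D .
\]
We prove, by downward induction on $j$, that
\begin{equation}\label{e:claim}
E\,Q_D(y+Y_\cF)\to0\quad\text{uniformly, for every omitted set }D.
\end{equation}
The lemma is the case $j=0$. Note that $j\le2$ in case (i) and $j\le3$ in case (ii).

Assume (\ref{e:claim}) for all families of size $j+1$, if there are any. If $D$ is disjoint from all members of $\cF$, Step 1 gives
\begin{equation}\label{e:disj}
E\,Q_D(y+Y_\cF)\le2E\,Q_D(y+Y_{\cF\cup\{D\}})\to0 .
\end{equation}
This settles $j=0$, so let $j\ge1$.

\emph{Step 3: sets that meet $\cF$.} Put $d=\min(j,2)$. For a function $F$ on $\Q^\ell$ and $s\in h\mathbb Z^d$, write
\[
\bar F(s)=E\,F\Big(y+\sum_{l\le d}s_le_{D_l}+H_\cF\Big).
\]
Let $a_1,\ldots,a_d$ be the unit vectors of $\mathbb R^d$, and put $a_3=-a_1-a_2$ if $j=3$. We claim that if $D$ meets $D_l$, then
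\begin{equation}\label{e:diff}
\bar\beta_D(s)=h^{-1}\{\bar b_D(s+ha_l)-\bar b_D(s)\}+O(h).
\end{equation}
Take $i\in D\cap D_l$ and average (\ref{e:der}) with $t=h$. The vector $h(e_i-e_{D_l})$ is supported on $D_l$ and sums to zero. Adding it to $H_{D_l}$ moves each free coordinate by a bounded number of steps on a grid of $2r^2+1$ points. This changes the law of $H_\cF$ by $O(h^2)$ in total variation. Hence $he_i$ may be replaced by $he_{D_l}$, which proves (\ref{e:diff}) for $l\le2$.

If $l=3$, we are in case (ii), and $D_1,D_2,D_3$ partition the units. Then
\[
h(e_{D_1}+e_{D_2}+e_{D_3})=r^{-1}\one+\sum_{c=1}^3r^{-1}(ke_{D_c}-\one_{D_c}).
\]
The first term shifts $u_r$ by one step, and the others shift the $H_{D_c}$ by a bounded number of steps. So $he_{D_3}$ may in turn be replaced by $-he_{D_1}-he_{D_2}$, with error $O(h^2)$. This proves (\ref{e:diff}).

\emph{Step 4: summation by parts.} Fix a smooth, compactly supported $\chi\ge0$ on $\mathbb R^d$ that equals $1$ on $[-1,1]^d$. Averaging (\ref{e:safe}) gives
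\[
A_r:=h^d\sum_s\chi(s)^2\sum_DP_D\bar Q_D(s)
\le-2h^d\sum_s\chi(s)^2\sum_DP_D\bar\beta_D(s).
\]
A set $D$ disjoint from all members of $\cF$ can exist only if $j=d$. It contributes $o(1)$ to the right-hand side. This follows from (\ref{e:disj}) and $|\bar\beta_D|\le\bar Q_D^{1/2}$, because boundedly many lattice translates of $[-1,1]^d$ cover the support of $\chi$.

For every other $D$, insert (\ref{e:diff}) and sum by parts. Since $|a_l|\le\sqrt2$ and $|\bar b_D|\le\bar Q_D^{1/2}$, the Cauchy--Schwarz inequality gives
\begin{align*}
A_r&\le4\sqrt2\,h^d\sum_s\chi|\nabla\chi|\sum_DP_D\bar Q_D^{1/2}+o(1)\\
&\le4\sqrt2\,A_r^{1/2}\Big(\int|\nabla\chi|^2\Big)^{1/2}+o(1).
\end{align*}
Therefore $\limsup_r\sup_{g,y}A_r\le32\int|\nabla\chi|^2$.

Moreover, $P_D\,E\,Q_D(y+Y_\cF)\le\sup_yA_r$. When $j=3$ this is seen by conditioning on $t_{D_3}$ and absorbing it into $y$. Finally, since $d\le2$, the integral $\int|\nabla\chi|^2$ can be made arbitrarily small. For $d=1$ let $\chi$ decrease slowly. For $d=2$ smooth the function $\{1-\ln_+(|s|/2)/b\}_+$, for which the integral is $2\pi/b$. This proves (\ref{e:claim}).
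\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:normal}]
If no three omitted sets are pairwise disjoint, apply Lemma~\ref{l:mask}(i) to each translate of $\Q^\ell$. It gives $Q_D(y)=0$ for every real $y$.

Now let $D_1,D_2,D_3$ be pairwise disjoint, with totals $\mu_1,\mu_2,\mu_3$, and put $P_*=\min_jP_{D_j}$. If $D_j$ is omitted, we observe $\mu_j+Z$ and the other two totals. Add independent standard normal noise to the latter, obtaining $x\sim N_3(\mu,I)$, and take $G=-(P_*/P_{D_j})x_j/|x|^2$. For all other samples take $G=0$. Normal integration by parts shows that the risk minus $1$ is at most
\begin{equation}\label{e:js}
P_*\sum_{j=1}^3E\Big\{-2\frac{\partial}{\partial x_j}\frac{x_j}{|x|^2}+\frac{x_j^2}{|x|^4}\Big\}=-P_*E|x|^{-2}<0 .
\end{equation}
Averaging $G$ over the added noise does not increase the risk.
\end{proof}

For growing frames we need a second result. Its proof uses the method of Blyth (1951) with a sparse prior.

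\begin{lemma}\label{l:poisson}
Suppose that the $\ell$ units are sampled independently with probability $f_0\in(0,2/5)$. Then $\sum_DP_D\min\{1,Q_D(0)\}\to0$ as $\ell\to\infty$, uniformly over safe rules.
\end{lemma}

\begin{proof}
Fix $\lambda\ge1$, and put $q=1-f_0$ and $\rho=e^{2q\lambda/3}$. Let $\nu_\ell$ be symmetric distributions with finite rational support that converge weakly to $N(0,\rho^2)$. Let the $y_i$ be independent with law $(1-\lambda/\ell)\delta_0+(\lambda/\ell)\nu_\ell$. Denote by $\psi_D$ the density of $Z+\sum_{i\in D}y_i$. Write $\mathcal I(\psi)=\int\psi'^2/\psi$, and let $\phi$ be the standard normal density.

Given the data, the mean of $Z$ is $-\psi_D'/\psi_D$ evaluated at $X-\sum_Sy_i$. Averaging (\ref{e:safe}) over the prior and applying the Cauchy--Schwarz inequality, we get $EG^2\le4\sum P_D\mathcal I(\psi_D)$. Any convolution $\psi$ of $\phi$ with a symmetric finite measure satisfies $\psi\ge\psi(0)\phi$, again because $\cosh\ge1$. Keeping only the event $y_S=0$ in $EG^2$, we obtain
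\begin{equation}\label{e:blyth}
\sum_DP_D(1-\lambda/\ell)^{|S|}\psi_D(0)Q_D(0)\le4\sum_DP_D\mathcal I(\psi_D).
\end{equation}

As $\ell\to\infty$, $|S|/\ell\to f_0$ in probability. Along sets with this property, the omitted total converges in law to a compound Poisson variable. So $\psi_D$ and $\psi_D'$ converge pointwise to $\psi$ and $\psi'$, where
\[
\psi=e^{-q\lambda}\phi+\psi_+,\qquad
\psi_+=\sum_{j\ge1}e^{-q\lambda}\frac{(q\lambda)^j}{j!}\phi_j ,
\]
and $\phi_j$ is the $N(0,1+j\rho^2)$ density. The function $\psi_D'^2/\psi_D$ is bounded by the convolution of $z^2\phi(z)$ with the law of the omitted total. These bounds are probability densities that converge pointwise to a probability density. Hence $\mathcal I(\psi_D)\le1$ and $\mathcal I(\psi_D)\to\mathcal I(\psi)$. By (\ref{e:blyth}),
\[
\limsup_\ell\sup_g\sum_DP_D\min\{1,Q_D(0)\}\le4e^{f_0\lambda}\,\mathcal I(\psi)/\psi_+(0).
\]

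We have $\psi_+(0)\ge c/(\rho\sqrt\lambda)$, with $c>0$ independent of $\lambda$. Convexity gives $\mathcal I(\psi_+)\le\rho^{-2}$. Since $\psi\ge\psi_+\ge\psi_+(0)\phi$,
\[
\mathcal I(\psi)\le2e^{-2q\lambda}/\psi_+(0)+2\rho^{-2}.
\]
The bound above is therefore $O(\lambda e^{(f_0-2q/3)\lambda})$. It tends to zero as $\lambda\to\infty$, because $f_0<2/5$.
\end{proof}

\subsection{From the link-tracing design to the normal experiment}

For an estimator $\hat\tau$, put
\[
d(m,\theta)=E_{m,\theta}\min\{1,(\hat\tau-\tL)^2/\tau\}.
\]
Call a regular sequence \emph{balanced} if $\sum(m_i-\tau/N)^2=O(\tau)$. Under the multinomial model this sum has mean less than $\tau$. By Markov's inequality, a bound on $\limsup d$ that holds for all balanced sequences with given $\tau,\theta,n,N$ also holds for $\limsup Ed$ along the corresponding multinomial sequence.

In framework A, take the normal experiment with $\ell=N$ and simple random sampling of $n$ units. In framework B, take any fixed $\ell$ and independent sampling with probability $f_0$. In both cases this design is the limit law of $S\cap\{1,\ldots,\ell\}$. For $y\in\Q^\ell$, put $s=\sqrt{v\tau}$ and
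\[
m_i(y)=m_i+\lfloor sy_i\rfloor\quad(i\le\ell),\qquad
\theta(y)=\theta+\gamma^*sy_+/\tau ,
\]
leaving the other sizes unchanged.

\begin{lemma}\label{l:transfer}
Let $\hat\tau$ be safe, and take a balanced sequence with $\tau/N^2\to\infty$. Every subsequence has a further subsequence along which $v$ tends to a limit $v_\infty$ and, for some safe rule and all $y\in\Q^\ell$,
\[
\limsup d\big(m(y),\theta(y)\big)\le\max(1,v_\infty)\sum_DP_D\min\{1,Q_D(y)\}.
\]
\end{lemma}

\begin{proof}
We have $\min m_i/\sqrt\tau\to\infty$. Thus each perturbed sequence eventually has positive sizes, is regular, and satisfies (\ref{e:const}). Consider the statistics
\[
X_\tau=(\tL-\tau)/s,\qquad G_\tau=(\hat\tau-\tL)/s,
\]
where $\tau$ is the unperturbed total and $G_\tau$ is regarded as an element of $[-\infty,\infty]$.

Fix $A\subset\{1,\ldots,\ell\}$ and a rational $y^A$ supported on $A$. Condition on $S\cap\{1,\ldots,\ell\}=A$. There are countably many pairs $(A,y^A)$, so we can choose one subsequence along which $v$ converges and $(X_\tau,G_\tau)$ converges in law under every one of them. By Lemma~\ref{l:lan}(i), the first coordinate of the limit $(X,G)$ is $N(y^A_+,1)$. Define the rule at $(A,y^A)$ to be the conditional law of $G$ given $X$.

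Now let $y$ agree with $y^A$ on $A$, and put $u=y_+-y_+^A$. Passing from $y^A$ to $y$ changes neither the law of the sample nor the sampled sizes. It adds $su+O(1)$ to $T$ and $\gamma^*su/\tau$ to $\theta$. By Lemma~\ref{l:lan}(ii) and (\ref{e:const}), the likelihood ratio converges, jointly with $(X_\tau,G_\tau)$, to $\exp\{u(X-y_+^A)-u^2/2\}$. This limit has mean one.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $y$ is the limit law under $y^A$ multiplied by this factor. Hence $X\sim N(y_+,1)$ under $y$, and the conditional law of $G$ given $X$ is unchanged. In other words, the limit is the normal experiment with the rule just defined.

Safety of $\hat\tau$ along the perturbed sequence gives $E_y\min\{B,v_\infty(Z+G)^2\}\le v_\infty$ for every $B$. Letting $B\to\infty$ shows that $G$ is finite and that the rule is safe. Finally, $d(m(y),\theta(y))$ tends to $E_y\min\{1,v_\infty G^2\}$, which is at most the stated bound.
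\end{proof}

\subsection{A fixed number of sites}

\begin{theorem}\label{t:fixed}
Assume (1)--(4) and framework A.
\begin{description}
\item[(i)] If $n>2N/3$, then $\tJ$ is safe and gains along every multinomial sequence.
\item[(ii)] If $n<2N/3$, every safe estimator is equivalent to $\tL$ along every multinomial sequence.
\item[(iii)] If $n=2N/3$, every safe estimator is equivalent to $\tL$ along some multinomial sequence.
\end{description}
Thus a safe estimator that gains along every multinomial sequence exists if and only if $n>2N/3$.
\end{theorem}

\begin{proof}
(i) Measure all quantities in units of $\sqrt\tau$. Then $\sigma_0$, $\sigma$ and $\sigma_1$ stay away from $0$ and $\infty$. We have $|x_1|/|x|^2\le(x_2^2+x_3^2)^{-1/2}$, and this bound has a uniformly bounded moment of order $3/2$ under $E_\xi$. Therefore $E_\xi(x_1/|x|^2)$ is a bounded continuous function of the mean and the standard deviations of $x$. It vanishes as the mean tends to infinity, so it is uniformly continuous.

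With an error $o_p(1)$, which does not affect the truncated risk, we may thus use (\ref{e:Z}) and replace the estimated variances by their true values. We bound the untruncated second moment of the resulting expression. By Jensen's inequality it suffices to do so with one random pair $(A,A')$ in place of the average.

Condition on the ordered sample and on $(A,A')$. Then $x$ is normal with covariance $\sigma_1^2I$. Integrating by parts in $Z$ and using $\sigma_0\le\sigma$, we find that the second moment minus $\sigma^2$ is at most
\begin{equation}\label{e:one}
\sigma_0^4\,E\Big\{-2\frac{\partial}{\partial x_1}\frac{x_1}{|x|^2}+\frac{x_1^2}{|x|^4}\Big\}.
\end{equation}

The triple $(D,A,A')$ is uniformly distributed over ordered triples of disjoint $k$-sets. Condition on the unordered triple $\{D_1,D_2,D_3\}$. This fixes $\bar m$ and the vector $\mu$ with coordinates $m(D_j)-k\bar m$, and each $D_j$ is the omitted set with probability $1/3$. If $|\mu|\to\infty$, the three values of (\ref{e:one}) tend to zero. If $\mu$ is bounded, the three possible values of $T$ have ratios tending to one, so they give the same $\sigma_0$ and $\sigma_1$ up to $o(1)$. As in (\ref{e:js}), the mean of the three values is then
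\[
-\tfrac13\sigma_0^4\,E|\mu+\sigma_1\xi|^{-2}+o(1).
\]
This proves safety. Along a multinomial sequence $\mu=O_p(1)$, so the excess risk is negative.

(ii) Here $3k>N$, so no three omitted sets are pairwise disjoint. Lemma~\ref{l:mask}(i) and Lemma~\ref{l:transfer} with $y=0$ give $d(m,\theta)\to0$ along every balanced sequence. Hence $Ed\to0$ along every multinomial sequence.

(iii) Here $N=3k$. Fix $\varepsilon>0$ and start from $\theta=\theta^*$. By Lemma~\ref{l:mask}(ii) and Lemma~\ref{l:transfer}, there is an $r$ such that
\[
\limsup\ \operatorname*{ave}_{u\in\Gamma_r}d\big(m+\lfloor su\rfloor\one,\ \theta(u\one)\big)\le\varepsilon
\]
along every balanced sequence. The bound also holds after averaging over a multinomial $m$ of size $\tau$.

For fixed $u$, compare the law of $m+\lfloor su\rfloor\one$ with the multinomial law of size $\tau+N\lfloor su\rfloor$. They have the same lattice and the same mean, and their covariances differ by a factor tending to one. By the local limit theorem their total variation distance tends to zero. So there are arbitrarily large totals, with parameters arbitrarily close to $\theta^*$, at which the multinomial mean of $d$ is below $2\varepsilon$. Letting $\varepsilon\to0$ gives the required sequence.
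\end{proof}

\subsection{A growing number of sites}

The negative results use sites that are smaller than the typical site by many standard errors of $\tL$. Since sizes are nonnegative, such sites cannot exist when $\tau/N=O(\sqrt\tau)$. The next theorem shows that, for sampling fractions below $2/5$, this is exactly where the answer changes.

\begin{theorem}\label{t:many}
Assume (1)--(4) and framework B.
\begin{description}
\item[(i)] If $f_0<2/5$, every safe estimator is equivalent to $\tL$ along every multinomial sequence with $\tau/N^2\to\infty$.
\item[(ii)] If $f_0>2/3$, then $\tJ$ is safe and gains along every multinomial sequence.
\item[(iii)] For every $C$ there is an $\eta>0$, depending only on $C$ and $f_0$, such that $\tE$ is safe and gains along every multinomial sequence with $\tau\le CN^2$.
\item[(iv)] The estimator $\tO$ is safe. Along a multinomial sequence with $N/(\sqrt\tau\ln\tau)\to\infty$ on which $v$ converges, its excess risk is the limit of $-\frac12v^2/(v+\kappa)$. It thus keeps half of the gain (\ref{e:gain}).
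\end{description}
In particular, if $f_0<2/5$, some safe estimator gains along a given multinomial sequence if and only if $\tau=O(N^2)$.
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{l:transfer} with $y=0$ and Lemma~\ref{l:poisson}, since $\ell$ is arbitrary.

The proof of Theorem~\ref{t:fixed}(i) gives part (ii). By (\ref{e:const}), each of the three sets holds a share $1-f+o_p(1)$ of the population. Under the multinomial model we still have $\mu=O_p(1)$, because $k/(N-3k)$ is bounded.

\emph{A common reduction for (iii) and (iv).} Take a regular sequence. We pass to subsequences whenever convenient, so that $v$ converges and $\hat\omega$ tends in probability to a constant $\omega$. If $\tau/(NK(\tau))$ has a limit greater than $1/2$, then $\hat\omega=0$ with probability tending to one, and there is nothing to prove. We may therefore assume $\tau/N\le0.6K$, where $K=K(\tau)$.

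Let $z_i=\min(m_i,K)$, with population mean $\bar z\le0.6K$, and put
\[
y_i=\frac{z_i-\bar z}{\sqrt\tau},\qquad
\epsilon_i=\frac{(m_i-K)_+}{\sqrt\tau},\qquad V=\sum_{i=1}^Ny_i^2 .
\]
Then $\sum y_i=0$ and $|y_i|\le K/\sqrt\tau=O(1)$. At most $25V\tau/K^2$ sites have $m_i>0.8K$. With probability tending to one, only these sites can have $\hat z_i\ne z_i$. Since $\hat K-K=O_p(K/\sqrt\tau)$,
\[
\sum|\hat z_i-z_i|/\sqrt\tau=O_p(V/K),\qquad
\sum(\hat z_i-z_i)^2/\tau=O_p(V/\tau).
\]
Also $n^{-1}(\sum_Sy_i)^2=O_p(V/N)$. Consequently
\begin{equation}\label{e:W}
\frac{W-\tau}{\sqrt\tau}=Y-b+o_p(1+V),\qquad
f\hat V=\sum_{i\in S}y_i^2+o_p(1+V),
\end{equation}
where
\[
Y=\kappa\sum_{i\in S}y_i-\sum_{i\in D}y_i=O_p(\sqrt V),\qquad
b=\sum_{i\in D}\epsilon_i\ge0 .
\]

If $V\to\infty$, Chebyshev's inequality gives $\hat V/V\to1$ in probability, while $(W-\tL)_+=o_p(V\sqrt\tau)$. If $V$ is bounded and $\sum\min(1,\epsilon_i)\to\infty$, then $b\to\infty$ in probability. In either case the estimator under consideration is equivalent to $\tL$. We may thus assume that $V$ converges and that $\sum\min(1,\epsilon_i)$ is bounded.

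Following H\'ajek (1960), couple $S$ with a sample in which the sites are included independently with probability $f$. To do so, take two initial segments of one random permutation, of lengths $n$ and $\mathrm{Bin}(N,f)$. Given its size, which is $O_p(\sqrt N)$, their symmetric difference is a simple random sample. The sums of $y_i$, $y_i^2$ and $\min(1,\epsilon_i)$ over it are $o_p(1)$, and hence so is the sum of the $\epsilon_i$. From now on we may therefore take the inclusions in (\ref{e:W}) to be independent. By (\ref{e:const}) and (\ref{e:Z}) we may also replace $(\tL-\tau)/\sqrt\tau$ by $\sqrt vZ$, with $Z$ independent of them.

\emph{Proof of (iii).} Up to $o_p(1)$, the standardized error of $\tE$ is
\[
\sqrt vZ+\omega\eta v\exp\{A-\eta\sqrt vZ-\tfrac32\eta^2v\}.
\]
Here $A=\sum A_i$ has independent terms, with $A_i=\eta\kappa y_i-y_i^2$ if $i\in S$ and $A_i=-\eta(y_i+\epsilon_i)$ otherwise. The second moment of this expression is
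\begin{equation}\label{e:exp}
v+\eta^2v^2e^{-\eta^2v}\big(\omega^2Ee^{2A}-2\omega Ee^{A}\big).
\end{equation}
We show that $Ee^{2A}\le Ee^A$. By independence it suffices to prove $E\Phi(A_i)\le0$, where $\Phi(a)=e^{2a}-e^a$.

Put $C_1=5\sqrt C$. Then $|y_i|\le C_1$, and $\epsilon_i>0$ implies $y_i\ge0.4C_1$. Fix $\delta\in(0,0.4C_1)$ with $3\delta^2<f_0$, and take $\eta$ small. There are three cases.
\begin{itemize}
\item If $y_i\ge\delta$, both values of $A_i$ are nonpositive once $\eta\kappa\le\delta$. Hence $\Phi(A_i)\le0$.
\item If $|y_i|<\delta$, then $EA_i=-fy_i^2$, because $f\kappa=1-f$. Since $\Phi(a)\le a+3a^2$ for $|a|\le1/2$,
\[
E\Phi(A_i)\le y_i^2\big[-f+3\{(\eta\kappa+\delta)^2+\eta^2\}\big]\le0 .
\]
\item If $-C_1\le y_i\le-\delta$, then at $\eta=0$ we have $E\Phi(A_i)=f\Phi(-y_i^2)$. This is negative and bounded away from zero. By uniform continuity it remains negative for small $\eta$.
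\end{itemize}
The choice of $\eta$ depends only on $C$ and $f_0$. So (\ref{e:exp}) is at most $v-\omega\eta^2v^2e^{-\eta^2v}Ee^A$, and $\tE$ is safe.

Now take a multinomial sequence as in (iii) or (iv). Eventually $\tau/N\le K/5$, so $\omega=1$. The fourth central moment of $m_i$ is at most $3(\tau/N)^2+\tau/N$, whence
\[
\Pr(\max m_i>K)=O\{(\tau^2/N+\tau)/K^4\}\to0 .
\]
Also, $\sum(m_i-\tau/N)^2/\tau$ has mean $1-1/N$ and variance at most $2/N$. Thus all $\epsilon_i$ vanish with probability tending to one, and $V\to1$ in probability. For such sizes Jensen's inequality gives $Ee^A\ge e^{-fV}$, so $\tE$ gains.

\emph{Proof of (iv).} Here $\max|y_i|\to0$. Hence $\hat V-V\to0$ in probability, and $Y$ is asymptotically $N(0,\kappa V)$.

The variables $Y$ and $b\in[0,\infty]$ are asymptotically independent. Indeed, for real $u$ and $t>0$, both $Ee^{\mathrm iuY-tb}$ and $Ee^{\mathrm iuY}Ee^{-tb}$ are products over the sites of factors of modulus at most one. The factors for site $i$ differ by $O(|y_i|\min(1,\epsilon_i))$, and the sum of these differences tends to zero.

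Pass to the limit, keeping the same symbols. Put $w=v/(v+\kappa V)$ and $U=\sqrt vZ-Y$. Then $\sqrt vZ=\zeta+wU$, where $\zeta$ is centered normal and independent of $(U,b)$. The standardized error of $\tO$ converges in law to
\begin{equation}\label{e:limit}
\zeta+wU',\qquad U'=U+\omega(-b-U)_+ .
\end{equation}
If $U\ge-b$, then $U'=U$. Otherwise $U\le U'\le-b\le0$. So $|U'|\le|U|$, and the second moment of (\ref{e:limit}) is at most $v$. This last comparison is the one known for ordered normal means (Lee, 1981; Kelly, 1989). Therefore $\tO$ is safe.

Along the multinomial sequences of (iv) we have $\omega=1$, $b=0$ and $V=1$ in the limit. Then $U'=U_+$, and the excess risk is $-\frac12w^2EU^2=-\frac12v^2/(v+\kappa)$.

For the final assertion, use (iii) if $\tau/N^2$ is bounded. Otherwise apply (i) to a subsequence on which $\tau/N^2\to\infty$.
\end{proof}

\section{Confidence intervals}

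By Lemma~\ref{l:lan}, the interval $\tL\pm z_{\alpha/2}\hat\sigma$ has asymptotic coverage $1-\alpha$ along every regular sequence, where $z_{\alpha/2}$ is the upper normal quantile. It can be recentered at $\tO$ without any further variance estimation.

\begin{corollary}
Assume (1)--(4). Along every regular sequence of framework B,
\[
\liminf\Pr\{|\tO-\tau|\le z_{\alpha/2}\hat\sigma\}\ge1-\alpha .
\]
\end{corollary}

\begin{proof}
Every subsequence has a further subsequence along which $\tO$ is either equivalent to $\tL$ or has the limit (\ref{e:limit}). The probability $\Pr(|\zeta+a|<t)$ is nonincreasing in $|a|$. Conditioning on $(U,b)$, we get
\[
\Pr(|\zeta+wU'|<t)\ge\Pr(|\zeta+wU|<t)=\Pr(\sqrt v|Z|<t).
\]
Take $t=z_{\alpha/2}\sqrt v$, and use $\hat\sigma^2/\tau=v+o_p(1)$.
\end{proof}

\section{Conclusions}

With a fixed number of large sites and a sampling fraction below two thirds, all of the advantage of the UMLE and the CMLE over the link-only estimator rests on the model for the site sizes. Any estimator that keeps part of it has a larger asymptotic risk for some other population. This applies equally to estimators that first test the model or estimate the overdispersion. With many small sites the situation is better. An omitted site can be far larger than the sampled ones but cannot be far smaller, and a one-sided correction keeps half of the gain at no asymptotic cost.

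These results concern the portion of the population covered by the frame. They assume a correct link model whose parameter has fixed dimension and does not vary with the sample. Apart from Theorem~\ref{t:normal} they are asymptotic, and we have not studied the estimators in finite samples. The estimators $\tJ$ and $\tE$ serve to locate the thresholds, and their gains may be small.

Two questions remain. We have not determined whether a safe gain exists when $N\to\infty$, $\tau/N^2\to\infty$ and $2/5\le f_0\le2/3$. Nor have we determined the largest safe gain with many small sites, for which one half is only a lower bound.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Armstrong, T.~B., Kline, P. and Sun, L. (2025). Adapting to misspecification. \emph{Econometrica} 93.
\item Bickel, P.~J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Ann. Statist.} 12, 864--879.
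\item Blyth, C.~R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.
\item Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\item Brown, L.~D. and Cohen, A. (1974). Point and confidence estimation of a common mean and recovery of interblock information. \emph{Ann. Statist.} 2, 963--976.
\item F\'elix-Medina, M.~H. (2015). Combining cluster sampling and link-tracing sampling to estimate the size of a hidden population: asymptotic properties of the estimators. arXiv:1506.06190.
\item F\'elix-Medina, M.~H. and Monjardin, P.~E. (2006). Combining link-tracing sampling and cluster sampling to estimate the size of hidden populations: a Bayesian-assisted approach. \emph{Survey Methodology} 32, 187--195.
\item F\'elix-Medina, M.~H., Monjardin, P.~E. and Aceves-Castro, A.~N. (2015). Combining link-tracing sampling and cluster sampling to estimate the size of a hidden population in presence of heterogeneous link-probabilities. \emph{Survey Methodology} 41(2).
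\item F\'elix-Medina, M.~H. and Thompson, S.~K. (2004). Combining link-tracing sampling and cluster sampling to estimate the size of hidden populations. \emph{J. Official Statist.} 20, 19--38.
\item Graybill, F.~A. and Deal, R.~B. (1959). Combining unbiased estimators. \emph{Biometrics} 15, 543--550.
\item H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.
\item James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.
\item Joshi, V.~M. (1977). A note on estimators in finite populations. \emph{Ann. Statist.} 5, 1051--1053.
\item Kelly, R.~E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. \emph{Ann. Statist.} 17, 937--940.
\item Lee, C.-I.~C. (1981). The quadratic loss of isotonic regression under normality. \emph{Ann. Statist.} 9, 686--688.
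\item Sanathanan, L. (1972). Estimating the size of a multinomial population. \emph{Ann. Math. Statist.} 43, 142--152.
\item Scott, A.~J. (1975). On admissibility and uniform admissibility in finite population sampling. \emph{Ann. Statist.} 3, 489--491.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1, 197--206.
\item van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
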